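# Probabilistic reachable sets for Lipschitz systems with unbounded noise: From open-loop predictions to closed-loop guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic predictive control with indirect feedback needs probabilistic reachable sets that hold under every causal policy, whereas many prediction methods treat only fixed input sequences. We relate the two notions for globally Lipschitz dynamics with additive noise, and for sets whose size is bounded uniformly in time, input and initial state.

First, we fix one unbounded noise law that excites all states and one probability level above $2/3$. We prove that such sets exist for fixed inputs, with arbitrary centres, if and only if the noise-free system contracts at large distances. They then also exist for every causal policy, every level and every noise with bounded second moments.

Second, for noise that enters every state and levels of at least $0.9$, we determine how much an open-loop radius $r$ around the nominal trajectory must be enlarged. A radius $O(r^3\log r)$ suffices if $r$ holds for all independent zero-mean noise with a given covariance bound. A radius $\exp(O(r^2))$ suffices if $r$ holds only for isotropic Gaussian noise. Three-dimensional examples show that these orders are sharp, up to logarithmic factors and the constant in the exponent, respectively. For nonexpansive dynamics, a factor depending only on the dimension and the level suffices.

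## I. Introduction

Stochastic model predictive control (SMPC) commonly meets chance constraints by planning a noise-free nominal trajectory with a safety margin. The margin is given by a probabilistic reachable set (PRS). With indirect feedback [2], the measured state enters only the cost, so the optimization stays feasible however large the noise is.

For linear dynamics, the deviation from the nominal trajectory does not depend on the planned inputs. For nonlinear dynamics it does, and these inputs in turn depend on past noise. Köhler and Zeilinger [1] resolved this by requiring a PRS that is valid under *every causal policy*, and they constructed such sets from a global contraction metric. This paper asks which systems admit such sets and how large the sets must be.

### A. Related work

The framework of [1] leaves two questions open:

1. Is contraction needed, or is it a feature of one construction?
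2. Can a PRS computed for fixed input sequences be used in closed loop?

*Contraction and PRS:* Contraction gives moment bounds [1], [3], [4] and, for sub-Gaussian noise, concentration bounds [5], [6]. The hard-input design in [7] similarly assumes a Schur stable plant. For Markov processes, contraction implies concentration [8], and contraction at large distances implies exponential mixing of diffusions [9]. All these results start from a stability property.

The converse theorems in [10], [11] also start from incremental stability and then construct a certificate for it. The closest result known to us in the opposite direction is due to Bougerol and Picard [12]. They show that an irreducible linear recursion with i.i.d. coefficients has a nonanticipative stationary solution only if its top Lyapunov exponent is negative. We know of no result that derives contraction of a nonlinear control system from bounded PRS.

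*Open-loop predictions:* For linear systems, a PRS obtained by sampling can be used directly with indirect feedback [13]. For nonlinear systems, recent guarantees based on Gaussian mixtures [14] or sequential tubes [15] concern inputs fixed in advance. The discussion in [1] notes that sampling cannot cover an infinite horizon and needs a known distribution. To our knowledge, the loss incurred in passing from fixed inputs to causal policies has not been quantified.

### B. Contribution

We answer both questions for globally Lipschitz dynamics with additive noise. As in [1, Asm. 4], the size of a PRS must be bounded uniformly in the initial state.

- **Existence (Thm. 1).** Suppose one noise law excites all states, in the sense of Assumption 2. Bounded open-loop PRS at one level $p>2/3$ exist if and only if the system contracts at large distances. This is also equivalent to an incremental Lyapunov inequality of the form used in [1], and to the existence of bounded PRS for all causal policies.
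- **Size (Thm. 2).** Suppose the noise enters every state and $p\ge0.9$. An open-loop radius on an explicit *finite* horizon then yields an explicit radius for all times, all causal policies and all independent zero-mean noise with the given covariance bound.
- **Sharpness (Thm. 3).** The resulting orders cannot be improved substantially, even in dimension three with a fixed Lipschitz constant.

With the dimension, Lipschitz constant, level and covariance fixed, the orders are as follows.

| Open-loop radius $r$ holds for | Dynamics | Sufficient in closed loop | Needed in an example |
|---|---|---|---|
| All independent zero-mean noise with a covariance bound | Lipschitz | $O(r^3\log r)$ | $\Omega(r^3/\log^3 r)$ |
| Isotropic Gaussian noise | Lipschitz | $\exp(O(r^2))$ | $\exp(\Omega(r^2))$ |
| Isotropic Gaussian noise | Nonexpansive | $O(r)$ | $r$ (trivially) |

*Outline:* Section II states the problem. Sections III and IV treat the existence and the size of PRS. Section V discusses the consequences for SMPC and the role of the assumptions. Section VI gives the examples and Section VII concludes. The Appendix verifies the excitation assumption for two classes of systems.

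*Notation:* The Euclidean norm is $\|\cdot\|$, and $t_+=\max\{t,0\}$. The map $\mathrm{sat}_c$ projects $\mathbb R$ onto $[-c,c]$. The standard normal distribution function is $\Phi$. For probability measures, $\mathrm{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. Intervals of time indices contain only integers.

## II. Problem formulation

We study the system and its nominal model

$$x(k+1)=f(x(k),u(k))+Gw(k),\qquad z(k+1)=f(z(k),u(k)),\tag{1}$$

with $x(0)=z(0)=x_0\in\mathbb R^n$, inputs in a Borel set $\mathbb U$, and $f$ Borel measurable. After rescaling the noise, we may assume $\|G\|\le1$. A *causal policy* chooses $u(k)$ as a measurable function of $w(0),\dots,w(k-1)$. Under such a policy, $z$ is random as well. For a probability level $p$, we write $\delta=1-p$.

Let $\varphi_k(x,u)$ be the noise-free state at time $k$, starting from $x$ with the input sequence $u$. A *pair* consists of two noise-free trajectories with the same inputs. Its distance is

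$$d_k=\|\varphi_k(x,u)-\varphi_k(x',u)\|.$$

**Assumption 1 (Lipschitz dynamics).** There is $L\ge1$ such that $\|f(x,u)-f(x',u)\|\le L\|x-x'\|$ for all $x,x'\in\mathbb R^n$ and $u\in\mathbb U$.

The dynamics are *nonexpansive* if this holds with $L=1$.

**Assumption 2 (Excitation).** The noise is i.i.d. with a law $\mathcal Q$ that has a finite second moment. For some integer $\nu\ge1$, let $P_u(x,\cdot)$ be the law of $x(\nu)$ from the initial state $x$ with the fixed inputs $u$, and set

$$\omega(d)=\sup\{\mathrm{TV}(P_u(x,\cdot),P_u(x',\cdot)):\ \|x-x'\|\le d,\ u\in\mathbb U^\nu\}.$$

Then $\omega(d)<1$ for every $d$, and $\omega(d)\to0$ as $d\to0$.

Assumption 2 holds if $G=I$ and $\mathcal Q$ has a positive density and a finite second moment. It also holds for Euler-discretized mechanical systems in which such noise acts only on the velocities (see the Appendix). This includes the example in [1] with Gaussian forces.

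**Definition 1 (Contraction at large distances).** The system contracts at large distances if there are an integer $T\ge1$ and $c\ge0$ such that every pair satisfies

$$d_T\le\tfrac12d_0+c.\tag{2}$$

This is a multi-step version of a condition familiar from [9]. It holds for $f(x,u)=Ax+g(x,u)$ with $A$ Schur stable and $g$ bounded. It therefore allows several equilibria for one input, which a contraction metric excludes.

## III. Existence of bounded PRS

The first statement in the following theorem asks for little. It involves one noise law, one level and fixed inputs, and the sets may have any shape and centre. The last statement provides everything that [1] requires of a PRS.

**Theorem 1.** *Let Assumptions 1 and 2 hold. The following are equivalent.*

*(a) There are $p>2/3$ and $r<\infty$ with the following property. For every $x_0$, every fixed input sequence and every $k$, some Borel set of diameter at most $r$ contains $x(k)$ with probability at least $p$ under the noise law $\mathcal Q$.*

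*(b) The system contracts at large distances.*

*(c) There are a continuous function $V$ and constants $\rho\in[0,1)$, $C<\infty$ such that, for all $x,z,u,w$,*

$$\|x-z\|^2\le V(x,z)\le C\|x-z\|^2,\tag{3a}$$

$$V(f(x,u)+Gw,f(z,u))\le\rho V(x,z)+C(1+\|w\|^2).\tag{3b}$$

*(d) For all $p\in(0,1)$ and $\bar\sigma>0$, there is $\bar r<\infty$ such that $\Pr[\|x(k)-z(k)\|\le\bar r]\ge p$ for all $x_0$ and $k$, every causal policy, and every noise process with $\sup_k\mathbb E\|w(k)\|^2\le\bar\sigma^2$.*

The main step is (a)⇒(b). Two concentrated laws that stay at a bounded distance must eventually overlap, because the noise can bridge that distance. Subdividing segments then turns this into a contraction. The overlap estimate below adapts Doeblin's argument [16], and the subdivision is used in the opposite direction in [8].

**Lemma 1.** *Let Assumption 2 hold and fix an input sequence. Let $\mu_k,\mu_k'$ be the laws of $x(k)$ from two initial states, and let $\Delta_k=\mathrm{TV}(\mu_k,\mu_k')$. Then $\Delta_k$ is nonincreasing. Moreover, suppose $\mu_k(B)\ge p$ and $\mu_k'(B')\ge p$.*

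*(i) If $\Delta_k<2p-1$, then $B\cap B'\ne\emptyset$.*

*(ii) If $\|y-y'\|\le D$ for all $y\in B$ and $y'\in B'$, then $\Delta_{k+\nu}\le\delta+\omega(D)(\Delta_k-\delta)_+$.*

*Proof.* Applying a common Markov kernel does not increase total variation. If $B$ and $B'$ are disjoint, then $\mu_k(B)-\mu_k'(B)\ge2p-1$. This proves (i).

For (ii), we may assume $m:=\Delta_k-\delta>0$. The Jordan decomposition gives $\mu_k-\mu_k'=\alpha-\alpha'$, where $0\le\alpha\le\mu_k$ and $0\le\alpha'\le\mu_k'$ both have mass $\Delta_k$. Hence $\alpha(B)\ge m$ and $\alpha'(B')\ge m$. Choose nonnegative measures $\beta\le\alpha$ and $\beta'\le\alpha'$ of mass $m$, carried by $B$ and $B'$.

Let $P$ be the transition kernel from time $k$ to time $k+\nu$. For every Borel set $A$,

$$|\beta P(A)-\beta'P(A)|\le\frac1m\iint|P(y,A)-P(y',A)|\,\beta(dy)\,\beta'(dy')\le m\,\omega(D).$$

The remainders $\alpha-\beta$ and $\alpha'-\beta'$ have mass $\delta$, so their contributions differ by at most $\delta$. ∎

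*Proof of Theorem 1.*

**(a)⇒(b):** Take $r>0$ and fix an input sequence $u$. None of the constants below depends on $u$. Let $B_k(x)$ be the set in (a) for the initial state $x$, and pick a point $c_k(x)\in B_k(x)$. If two such sets intersect, their chosen points are within $2r$.

*Step 1: Nearby sets stay at a bounded distance.* Choose $\varepsilon_0>0$ with $\omega(\varepsilon_0)<2p-1$. By Lemma 1(i), $B_k(x)$ meets $B_k(x')$ whenever $\|x-x'\|\le\varepsilon_0$ and $k\ge\nu$. Subdividing the segment between arbitrary $x$ and $x'$ gives

$$\|c_k(x)-c_k(x')\|\le2r\lceil\|x-x'\|/\varepsilon_0\rceil,\qquad k\ge\nu.$$

*Step 2: They then merge.* Let $\|x-x'\|\le4r$. By Step 1, Lemma 1(ii) applies at every $k\ge\nu$ with $D=2r\lceil4r/\varepsilon_0\rceil+2r$. Since $p>2/3$, we have $\delta<2p-1$. We can thus choose an integer $j\ge1$ with $\delta+\omega(D)^j<2p-1$.

Set $T=(j+1)\nu$. Applying Lemma 1(ii) at $k=\nu,2\nu,\dots,j\nu$ gives $\Delta_T<2p-1$. Hence $\|c_T(x)-c_T(x')\|\le2r$. A second subdivision yields, for all $x,x'$,

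$$\|c_T(x)-c_T(x')\|\le2r\left\lceil\frac{\|x-x'\|}{4r}\right\rceil\le\tfrac12\|x-x'\|+2r.\tag{4}$$

*Step 3: Removing the noise.* Choose $W$ such that the event $\max_{k<T}\|w(k)\|\le W$ has probability greater than $\delta$. On this event, $\|x(T)-\varphi_T(x,u)\|\le TL^TW$. The event must intersect $\{x(T)\in B_T(x)\}$, so

$$\|c_T(x)-\varphi_T(x,u)\|\le r+TL^TW.$$

Together with (4), this gives (2) with $c=4r+2TL^TW$.

**(b)⇒(c):** We use the standard supremum over trajectories, cf. [10]. Let $\rho=2^{-1/T}$, $\Lambda=2L^T$, and

$$\mathsf d(x,z)=\max_{0\le k<T}\ \sup_u\ \rho^{-k}\|\varphi_k(x,u)-\varphi_k(z,u)\|.$$

This is a metric with $\|x-z\|\le\mathsf d(x,z)\le\Lambda\|x-z\|$. Shifting the index and using (2) for $k=T$ gives

$$\mathsf d(f(x,u),f(z,u))\le\rho\max\{\mathsf d(x,z),\ \|x-z\|+2c\}\le\rho\,\mathsf d(x,z)+2c.$$

Adding $Gw$ to the first argument increases the left side by at most $\Lambda\|w\|$. By convexity, $(\rho a+b)^2\le\rho a^2+b^2/(1-\rho)$. Thus $V=\mathsf d^2$ satisfies (3) for a suitable $C$.

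**(c)⇒(d):** This is the argument of [1, Thm. 4]. Iterating (3b) from $V(x_0,x_0)=0$ gives

$$\mathbb E\|x(k)-z(k)\|^2\le\frac{C(1+\bar\sigma^2)}{1-\rho}.$$

Markov's inequality provides $\bar r$.

**(d)⇒(a):** Fixed input sequences are causal policies, and $\mathcal Q$ has a finite second moment. ∎

Taking expectations in (3) gives the two inequalities that [1, Thm. 3] derives from a contraction metric. Under Assumptions 1 and 2, these inequalities therefore cover every system that has bounded PRS at a level above $2/3$. Knowing the distribution, moving the centre or fixing the inputs may shrink the sets, but it cannot enlarge this class of systems.

## IV. Size of closed-loop PRS

In this section, $G=I$ and $p\in[0.9,1)$. Let $\mathcal W_\sigma$ be the class of independent zero-mean noise sequences with $\mathbb E[w(k)w(k)^\top]\preceq\sigma^2I$. As in [1, Asm. 1], their distributions may vary with time. Let $\mathcal N_\sigma\subset\mathcal W_\sigma$ consist of the i.i.d. sequence with law $\mathcal N(0,\sigma^2I)$. We set $\varepsilon=\sigma/\sqrt{3\delta}$.

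**Definition 2 (Radii).** Consider the inequality $\Pr[\|x(k)-z(k)\|\le r]\ge p$, required for all $x_0$ and all noise in a given class.

- We call $r$ an *open-loop radius on the horizon $K$* if it holds for all fixed input sequences and all $k\le K$.
- We call $r$ a *closed-loop radius* if it holds for all causal policies and all $k\ge0$.

**Theorem 2.** *Let Assumption 1 hold, with $G=I$ and $p\in[0.9,1)$. In each of the following cases, the system contracts at large distances and $\bar r$ is a closed-loop radius for $\mathcal W_\sigma$.*

*(i) The number $r\ge\varepsilon$ is an open-loop radius for $\mathcal W_\sigma$ on the horizon $K$, where*

$$K=\left\lceil\frac{4r^2}{\varepsilon^2}\right\rceil\left\lceil\log_2\frac{2Lr}{\varepsilon}\right\rceil,\qquad\bar r=10LKr\sqrt{n/\delta}.$$

*(ii) The number $r\ge\sigma$ is an open-loop radius for $\mathcal N_\sigma$ on the horizon $K$, where*

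$$K=\left\lceil\frac1{2\Phi(-3Lr/\sigma)}\right\rceil\left\lceil\log_2\frac{4Lr}{\sigma}\right\rceil,\qquad\bar r=10LKr\sqrt{n/\delta}.$$

*(iii) The dynamics are nonexpansive, and $r\ge\sigma$ is an open-loop radius for $\mathcal N_\sigma$ on the horizon $K$, where*

$$K=\lceil64r^2/\sigma^2\rceil,\qquad\bar r=225\,nr/\sqrt\delta.$$

The proof turns the probabilistic hypothesis into a deterministic bound on pairs. Such a bound applies to every realization of a causal policy.

### A. From deterministic bounds to closed-loop radii

Let $\Gamma_{t,i}$ be the distance between $x(t+i)$ and the noise-free trajectory that starts from $x(t)$ at time $t$ and uses the realized inputs.

**Lemma 2.** *Suppose every pair satisfies $d_H\le d_0/2+c$. If $\mathbb E\,\Gamma_{t,i}^2\le b^2$ for all $t$ and all $i\le H$, then*

$$\Pr\big[\|x(k)-z(k)\|\le2c+2b/\sqrt\delta\big]\ge p\qquad\text{for all }k.$$

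*Proof.* Let $e=x-z$ and write $k=i+jH$ with $0\le i<H$. For every realization,

$$\|e(i)\|=\Gamma_{0,i},\qquad\|e(t+H)\|\le\tfrac12\|e(t)\|+c+\Gamma_{t,H}.$$

Hence $\|e(k)\|\le2c+Y$, where $Y$ is a nonnegative combination of the variables $\Gamma$ with total weight at most $2$. Minkowski's inequality gives $\mathbb EY^2\le4b^2$, and Markov's inequality finishes the proof. ∎

**Lemma 3.** *Let $0<\varepsilon_0\le\ell$, let $T\ge1$ be an integer, and set $K=T\lceil\log_2(2\ell/\varepsilon_0)\rceil$. Suppose every pair satisfies the following for all $k\le K$:*

- *(C1) If $d_0\le\varepsilon_0$, then $d_k\le\ell$.*
- *(C2) If $k\ge T$ and $d_i\le2\ell$ for all $i\in[k-T,k]$, then $d_k\le\ell$.*

*Then every pair satisfies $d_K\le d_0/2+\ell$. Moreover,*

$$2\ell+2K\ell\,(1+\sqrt n\,\sigma/\varepsilon_0)/\sqrt\delta\tag{5}$$

*is a closed-loop radius for $\mathcal W_\sigma$.*

*Proof.* We claim that $d_0\le2^j\varepsilon_0$ implies $d_k\le\ell$ for $jT\le k\le K$. For $j=0$, this is (C1). For the induction step, insert the midpoint of the two initial states. The claim for $j-1$ gives $d_i\le2\ell$ for $(j-1)T\le i\le K$, and (C2) gives the claim for $j$.

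With $j=K/T$, we find that $d_0\le2\ell$ implies $d_K\le\ell$. Subdividing segments in this statement and in (C1) yields

$$d_K\le d_0/2+\ell,\qquad d_k\le\ell(1+d_0/\varepsilon_0)\quad(k\le K).$$

For $t\le l<t+i$, compare the noise-free continuations of $x(l+1)$ and $f(x(l),u(l))$ at time $t+i$. They start at distance $\|w(l)\|$, and their differences telescope over $l$. For $i\le K$, this gives

$$\Gamma_{t,i}\le\sum_{l=t}^{t+i-1}\ell\,(1+\|w(l)\|/\varepsilon_0).$$

Apply Lemma 2 with $H=K$, $c=\ell$ and $b=K\ell(1+\sqrt n\,\sigma/\varepsilon_0)$. ∎

### B. Proof of Theorem 2

If $\ell\le2r$ and $\sigma/\varepsilon_0\le L$, then (5) is at most $10LKr\sqrt{n/\delta}$. For (i) and (ii), it therefore suffices to verify (C1) and (C2) with such parameters.

**Part (i):** We first show that every pair satisfies, for $1\le k\le K$,

$$\sum_{j=1}^kd_j^{-2}\ge\varepsilon^{-2}\quad\Longrightarrow\quad d_k\le r.\tag{6}$$

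Call the two trajectories $z$ and $z'$. If $d_j=0$ for some $j\le k$, then $d_k=0$. Otherwise, choose $t_j\in[0,\sigma^2/d_j^2]$ with $\sum_{j=1}^kt_j=3\delta$.

Independently for each $j\in[1,k]$, let $w(j-1)$ take each of the values $\pm(z'(j)-z(j))$ with probability $t_j/2$, and let it be zero otherwise. Set all later noise to zero. This sequence belongs to $\mathcal W_\sigma$.

Start the system at $z(0)$. If exactly one noise term is nonzero and it has the plus sign, the state jumps from $z$ onto $z'$ and stays there. This event has probability at least

$$\sum_j\frac{t_j}{2}(1-3\delta)=\tfrac32\delta(1-3\delta)>\delta.$$

On this event, $\|x(k)-z(k)\|=d_k$. Hence $d_k\le r$, which proves (6).

Now take $\ell=r$, $\varepsilon_0=\varepsilon/L$ and $T=\lceil4r^2/\varepsilon^2\rceil$. If $d_0\le\varepsilon_0$, then $d_1\le\varepsilon$, so (6) gives (C1). Under the hypothesis of (C2), the sum in (6) is at least $T/(4r^2)\ge\varepsilon^{-2}$, so (C2) holds as well.

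**Part (ii):** The total variation formula for shifted Gaussians shows that Assumption 2 holds with $\nu=1$ and

$$\omega(d)\le1-2\Phi\big(-Ld/(2\sigma)\big).$$

Take $\ell=2r$, $\varepsilon_0=\sigma/L$ and $T=\lceil1/(2\Phi(-3Lr/\sigma))\rceil$. We apply Lemma 1 to the balls of radius $r$ around the two noise-free trajectories.

If $d_0\le\varepsilon_0$, then $\Delta_k\le1-2\Phi(-1/2)<0.4<2p-1$ for $k\ge1$. The balls intersect, which gives (C1).

Under the hypothesis of (C2), Lemma 1(ii) applies with $D=6r$ at the times $k-T,\dots,k-1$. Thus

$$\Delta_k\le\delta+\omega(6r)^T\le0.1+e^{-1}<2p-1.$$

The balls at time $k$ intersect, which gives (C2).

**Part (iii):** Set $\tau=\sigma\sqrt K$, so that $8r\le\tau\le\sqrt{65}\,r$, and set $D=20n\tau$. Consider a pair $z,z'$ with $d_0=D$. Let $x$ start at $z(0)$ with the same inputs and Gaussian noise.

For a fixed vector $v$, the law of $\|v+w(k)\|$ depends only on $\|v\|$ and increases stochastically with it. A related radial argument appears in [5]. Since $f$ is nonexpansive, induction on time shows that $\|x(K)-z'(K)\|$ is stochastically dominated by $\|De_1+\tau\xi\|$. Here $e_1$ is the first unit vector and $\xi\sim\mathcal N(0,I)$. Concavity of the square root gives

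$$\|De_1+\tau\xi\|\le D+\tau\xi_1+\frac{\tau^2\|\xi\|^2}{2D}.$$

The event $\{\xi_1\le-1/2,\ \|\xi\|^2\le5n\}$ has probability at least $\Phi(-1/2)-1/5>0.1$. On it, the right side is at most $D-3\tau/8$. Thus the event $\|x(K)-z'(K)\|\le D-3\tau/8$ has probability greater than $\delta$. It must intersect the event $\|x(K)-z(K)\|\le r$, and so $d_K\le D-\tau/4$.

For a general pair, cut the initial segment into pieces of length $D$ and one shorter piece. This gives

$$d_K\le d_0-\frac\tau4\left\lfloor\frac{d_0}{D}\right\rfloor\le\Big(1-\frac1{80n}\Big)d_0+\frac\tau4.$$

Iterating $56n$ times yields $d_H\le d_0/2+D$ with $H=56nK$.

Finally, consider any causal policy and any noise in $\mathcal W_\sigma$. Each noise term has zero mean and is independent of the current states and input. Nonexpansiveness therefore gives $\mathbb E\,\Gamma_{t,i+1}^2\le\mathbb E\,\Gamma_{t,i}^2+n\sigma^2$. Lemma 2 applies with $c=D$ and $b=\sqrt{56}\,n\tau$. The resulting radius is

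$$40n\tau+2\sqrt{56}\,n\tau/\sqrt\delta\le225\,nr/\sqrt\delta.\qquad∎$$

Because Theorem 2 needs only a finite horizon, it also rules out slowly growing PRS.

**Corollary 1.** *Let Assumption 1 hold, with $G=I$ and $p\in[0.9,1)$. Suppose the system does not contract at large distances. Then every open-loop radius $r\ge\varepsilon$ for $\mathcal W_\sigma$ on a horizon $N$ satisfies*

$$N<5(r/\varepsilon)^2\log_2(4Lr/\varepsilon).$$

*Proof.* Otherwise $N$ is at least the horizon $K$ in Theorem 2(i), which implies contraction at large distances. ∎

The smallest such radius thus either stays bounded or grows at least like $\sqrt{N/\log N}$. For the integrator $f(x,u)=x$, Chebyshev's inequality gives a radius of order $\sqrt N$.

## V. Discussion

### A. Consequences for SMPC

The receding-horizon scheme in [1] uses compact sets $\mathbb D_k$ such that

$$\Pr[x(k)-z(k)\in\mathbb D_k]\ge p\quad\text{for all }x_0,\ k\text{ and all causal policies}.\tag{7}$$

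It keeps $z(k)$ in the tightened set $\{z:z+\mathbb D_k\subseteq\mathbb X\}$, where $\mathbb X$ is the state constraint. The scheme can only be feasible at all times if none of these sets is empty.

**Corollary 2.** *Let Assumptions 1 and 2 hold and let $p\in(2/3,1)$. There exist sets $\mathbb D_k$ satisfying (7) and a bounded set $\mathbb X$ with nonempty tightened sets for all $k$ if and only if the system contracts at large distances.*

*Proof.* Nonempty tightened sets imply $\operatorname{diam}\mathbb D_k\le\operatorname{diam}\mathbb X$, so Theorem 1(a) holds. Conversely, take $\mathbb D_k$ and $\mathbb X$ to be the ball from Theorem 1(d). ∎

On the design side, a ball with any radius $\bar r$ from Theorem 2 satisfies (7). It can therefore replace the contraction-metric PRS in [1], with the other hypotheses of that scheme unchanged.

Case (iii) applies to systems with a constant contraction metric, written in coordinates in which that metric is Euclidean. One then chooses $\sigma^2I$ to dominate the actual noise covariance. Our constants establish orders of growth and are not tuned for numerical design.

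### B. Role of the assumptions

*Unbounded noise:* Theorem 1 fails for bounded noise. Take $f(x)=x-\sin(2\pi x)/(4\pi)$ and $|w|\le1/(4\pi)$. Since $f$ is increasing, each interval $[j-\frac14,j+\frac54]$ with integer $j$ is invariant, so (a) holds. Every integer is an equilibrium, so (b) fails.

*Uniformity in the initial state:* The subdivision arguments use every initial state. We make no claim about PRS that are required for only one initial state or a bounded set of them.

*Feedback in the predictions:* A feedback $u=\kappa(x,v)$ is covered by treating $v$ as the input, provided the resulting dynamics satisfy the assumptions. We do not treat a feedback that also depends on the nominal state, or levels $p\le2/3$.

## VI. Examples

The following examples show that the growth in Theorem 2(i) and (ii) is necessary. Both act as a Maxwell's demon. Feedback holds the system in a regime that it leaves quickly under any fixed input sequence, and errors accumulate while it stays there.

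**Theorem 3.** *Fix $p\in[0.9,1)$. For every sufficiently large integer $R$, there are systems on $\mathbb R^3$ with $G=I$, compact $\mathbb U$ and $L\le36$ that have the following properties.*

*(i) For the first system and the class $\mathcal W_1$, the number $136R\log_2(R)/\delta$ is an open-loop radius on every horizon. Every closed-loop radius is at least $R^3/2$.*

*(ii) For the second system and the class $\mathcal N_1$, the number $14R$ is an open-loop radius on every horizon. Every closed-loop radius is at least $e^{R^2/5}$.*

In both proofs, the state is $x=(s,a,y)$.

### A. Covariance bound: Proof of Theorem 3(i)

Let $R\ge16$, $\mathbb U=\{-1,1\}$ and $m(x,u)=\min\{R,\ 4a_++16(1-us)_+\}$. The dynamics are

$$s^+=w_1,\qquad a^+=m(x,u)+w_2,\qquad y^+=(1-R^{-2})y+(R/2-m(x,u))_++w_3.$$

Assumption 1 holds with $L=25$.

**Fixed inputs:** The sequence $m_k=m(x(k),u(k))$ satisfies

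$$m_{k+1}=\min\{R,\ 4(m_k+w_2(k))_++16(1-u(k+1)w_1(k))_+\},$$

and $w(k)$ is independent of $m_k$. Let $h(m)=\log_2(R/\max\{m,4\})\in[0,\log_2R]$. We bound the expected change of $h$ given $m_k=m$.

- If $m\le4$, then $h$ cannot increase. By Cantelli's inequality, $u(k+1)w_1(k)\le1/2$ with probability at least $1/5$. In that case $m_{k+1}\ge8$. The expected change is at most $-1/5$.
- If $4<m\le R/2$, then $m_{k+1}\ge2m$ unless $w_2(k)<-m/2$, which has probability at most $4/m^2$. The expected change is at most $-1+(4/m^2)\log_2(m/2)\le-1/2$.
- If $m>R/2$, then $m_{k+1}=R$ except with probability at most $16/R^2$. The expected change is at most $16R^{-2}\log_2R$.

Consequently,

$$\mathbb Eh(m_{k+1})\le\mathbb Eh(m_k)-\tfrac15\Pr[m_k\le R/2]+16R^{-2}\log_2R.$$

Over any $R^2$ consecutive times, the probabilities $\Pr[m_k\le R/2]$ thus sum to at most $85\log_2R$. Since $(1-R^{-2})^{R^2}\le e^{-1}$,

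$$\sum_{j<k}(1-R^{-2})^{k-1-j}\Pr[m_j\le R/2]\le135\log_2R.$$

This also holds for the nominal trajectory, since zero noise belongs to $\mathcal W_1$.

The forcing terms in $y$ of the two trajectories therefore contribute at most $135R\log_2R$ in total to the expected error. The filtered noise $w_3$ contributes at most $R$. The errors in $a$ and $s$ contribute at most $R+1$ and $1$. Hence $\mathbb E\|x(k)-z(k)\|\le136R\log_2R$, and Markov's inequality gives the stated radius.

**Causal policy:** Let $x_0=(1,0,0)$ and $w_2=w_3=0$, and let the $w_1(k)$ be independent random signs. Choose $u(k)=s(k)$. Then $m_k=0$ for all $k$, and $y(k)\to R^3/2$ deterministically.

The nominal state has $s=0$ from time $1$ on, so its value of $m$ obeys $\bar m_{k+1}=\min\{R,4\bar m_k+16\}$. It reaches $R$ in finitely many steps, after which the nominal $y$ decays to zero. Every closed-loop radius is therefore at least $R^3/2$. ∎

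An indirect-feedback controller can produce this policy, since $u=s$ minimizes the one-step predicted cost $a^2$. Consider the constraint $|y|\le R^3/4$, tightened by the open-loop radius. From this $x_0$, the nominal $y$ stays in $[0,R\log_2R]$ for all inputs, so the tightened constraint is never active for large $R$. The true state nevertheless violates the constraint with probability one at all sufficiently large times.

### B. Gaussian noise: Proof of Theorem 3(ii)

Let $H=\lceil e^{R^2/4}\rceil$ and $\mathbb U=[-2R,2R]$. For an integer $j$, let $[j]$ denote its projection onto $[0,H]$. Define a continuous nondecreasing function $g$ by

$$g(y)=4R\,[j-1]\quad\text{for }|y-4Rj|\le R,$$

with affine interpolation in between. The dynamics are

$$s^+=w_1,\qquad a^+=\mathrm{sat}_{6R}(2a+u)+w_2,\qquad y^+=g(y)+b(s,a)+w_3,$$

$$b(s,a)=\min\{4R,\ 32(s-R/8)_+,\ 4(4R-|a|)_+\}.$$

Assumption 1 holds with $L=36$. The variable $y$ counts down in steps of $4R$, and $b$ can delay the count. Write $v(i)=y(i)-w_3(i-1)\in[0,4R(H+1)]$ for $i\ge1$.

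**Fixed inputs:** Call the window $[t,t+2H]$ *quiet* if all of the following hold:

1. Every component of $w(t),\dots,w(t+2H-1)$ has magnitude at most $R$.
2. We have $|w_1(i)|\le R/8$ for $t\le i<t+R$.
3. We have $|a(i)|\ge4R$ for some $i\in[t,t+R]$.

The first two conditions fail with probabilities at most $12He^{-R^2/2}$ and $2Re^{-R^2/128}$.

Suppose the first holds and the third fails. Then the saturation is inactive during the first $R$ steps, since saturation would give $|a|\ge5R$ at the next time. So $a(t+R)$ equals the solution of the linear recursion $a^+=2a+u+w_2$. Given $x(t)$, that solution is Gaussian with standard deviation at least $2^{R-1}$. It lies in $(-4R,4R)$ with probability at most $8R\,2^{1-R}$.

For large $R$, each window is therefore quiet with probability at least $p$, uniformly in $t$, $x_0$ and $u$.

In a quiet window, $|a|\ge4R$ persists once it is reached. Together with the second condition, this gives $b=0$ at all times in $[t+1,t+2H]$. At these times, monotonicity of $g$ gives, for integers $j\le j'$,

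$$4Rj\le v(i)\le4Rj'\quad\Longrightarrow\quad4R[j-1]\le v(i+1)\le4R[j'-1].\tag{8}$$

The nominal component $z_y$ satisfies (8) at all times $i\ge1$, and $z_y(1)=v(1)$.

If $1\le k\le2H$, use the window with $t=0$. When it is quiet, (8) gives $|v(k)-z_y(k)|\le4R$. If $k>2H$, use $t=k-2H$. When that window is quiet, (8) gives $v(k)=z_y(k)=0$. In both cases, the errors in $s,a,y$ are at most $R$, $13R$ and $5R$, so $\|x(k)-z(k)\|\le14R$.

**Causal policy:** Let $x_0=(0,0,4RH)$ and $u=-\mathrm{sat}_{2R}(2a)$. Then $z_y(H)=0$.

With probability tending to one as $R\to\infty$, all noise components in the first $H$ steps have magnitude at most $R$. In that case $|a|\le R$ throughout, so $b=4R$ whenever $s\ge R/4$. Each such time cancels one step of the countdown. Since $g$ is nondecreasing and $b\ge0$, induction from $v(1)=4R(H-1)$ gives $y(H)\ge4RN-R$, where

$$N=\#\{i\in[0,H-2]:w_1(i)\ge R/4\}.$$

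The variable $N$ is binomial with mean

$$(H-1)\Phi(-R/4)=\exp\big((\tfrac7{32}+o(1))R^2\big).$$

By Chebyshev's inequality, it exceeds half its mean with probability tending to one. Since $7/32>1/5$, we obtain $\|x(H)-z(H)\|>e^{R^2/5}$ with probability tending to one. ∎

## VII. Conclusion

For Lipschitz systems with unbounded noise that excites all states, uniformly bounded PRS at a level above $2/3$ exist exactly when the dynamics contract at large distances. Requiring validity under all causal policies therefore excludes no further systems.

That requirement can greatly increase the size of the sets. When the noise enters every state and $p\ge0.9$, the worst-case growth is cubic, up to logarithms, for radii obtained under a covariance bound. It is exponential in the squared radius for radii obtained under a Gaussian law, and linear for nonexpansive dynamics. Sharp constants and predictions with feedback on the nominal error remain open.

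## Appendix: Verifying the excitation assumption

**Proposition 1.** *Let Assumption 1 hold. Suppose the noise is i.i.d. with a positive density $\psi$ and a finite second moment. Then Assumption 2 holds in each of the following cases:*

*(i) $G=I$.*

*(ii) The state is $x=(q,v)$, with $q^+=q+hv$ and $v^+=g(x,u)+w$ for some $h>0$.*

*Proof.* Define

$$\theta(d)=\inf_{\|a\|\le d}\int\min\{\psi(w),\psi(w-a)\}\,dw.$$

The integral is positive. It is continuous in $a$, because translation is continuous in $L^1$. Hence $\theta(d)>0$ for every $d$, and $\theta(d)\to1$ as $d\to0$.

**Part (i):** With $\nu=1$, we have $1-\omega(d)\ge\theta(Ld)$.

**Part (ii):** Take $\nu=2$. The variable $q(2)/h$ is $w(0)$ shifted by $q(1)/h+g(x_0,u(0))$, where $q(1)=q(0)+hv(0)$. Given $q(2)$, the state

$$x(1)=\big(q(1),\ (q(2)-q(1))/h\big)$$

is determined, and $v(2)$ is $w(1)$ shifted by $g(x(1),u(1))$.

Both shifts are Lipschitz in $x_0$, with a constant $L'$ that does not depend on $q(2)$ or the inputs. The density of $(q(2)/h,v(2))$ is the product of the two shifted densities. The minimum of two such products is at least the product of the minima. Integrating first over $v(2)$ gives $1-\omega(d)\ge\theta(L'd)^2$. ∎
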